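# Balancing Against Many Discriminators: A Gaussian Correlation Inequality for Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial balancing reweights treatment groups until a discriminator cannot tell them apart. Which discriminator family is appropriate depends on the outcome, and the weights are meant to be computed without outcomes. We study the cost of balancing against all candidate families together. Our main result is a sharp inequality: the expected squared distance from a standard Gaussian vector to an intersection of origin-symmetric convex sets is at most the sum of its expected squared distances to the sets. We also prove it for convex penalties and exponential moments, where it contains Royen's Gaussian correlation inequality as a limiting case. For a constant treatment effect, signed weights and Gaussian treatments with arbitrary unknown means, it follows that the worst-case efficiency losses of the families at most add. For binary treatments a corresponding bound holds with an explicit constant. For nonnegative weights and heterogeneous effects under strict overlap, we show that $o(n/\log^2n)$ classifier families of bounded VC dimension can be balanced together to $o(n^{-1/2})$. The squared norm of the weights is asymptotically at most that of the true inverse propensity weights. With $n$ families such balance can be impossible.

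## 1. Introduction

Treatment groups in an observational study differ in their covariates, and reweighting is a standard way to remove these differences. One attraction of weighting is that it needs no outcome data. The weights can be fixed in advance, like the design of a trial, and reused for many outcomes.

Ozery-Flato et al. (2018) compute such weights by playing against a classifier. Their error bound applies when the outcome regression is a bounded combination of classifiers from the chosen family. In their experiments a different family was best on each benchmark, and they asked for a selection method that keeps up with the best one. No rule that picks a single family without outcomes can do so in general (Section 7).

The alternative is to balance against all the families at once. The danger is that their constraints interact. A point can be close to each of two convex sets and far from their intersection. Two families that are cheap to balance separately might therefore require extreme weights together.

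We prove that for Gaussian noise this interaction costs nothing on average, whatever the dimension, shape and relative position of the symmetric convex constraints (Theorem 1). This has three consequences.

- Every discriminator family has a number of degrees of freedom that depends only on the covariates. For a constant effect and signed weights, joint balancing loses at most the sum of these numbers when treatments are Gaussian. For binary treatments it loses at most a fixed multiple of that sum. No propensity model is needed (Theorem 2).
- For binary treatments with strict overlap and nonnegative weights, the costs again add up to constants, if the tolerances are enlarged by an explicit amount (Theorem 3). Almost $n$ families of bounded VC dimension can be used at no first-order cost (Corollary 1).
- If the treatment law is Gaussian and known, any finite list of unbiased weighting rules can be replaced by one rule that balances every outcome at least as well as each of them (Theorem 4).

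## 2. Problem setup

We condition on covariates $x_1,\dots,x_n$, which are arbitrary, and identify a function $f$ with the vector $(f(x_i))_{i\le n}$. The treatments $A_i$ are independent, with unknown and unrestricted means $p_i$. We write $|\cdot|$ for the Euclidean norm, $g$ for a standard Gaussian vector in $\mathbb R^n$, and $C$ for absolute constants.

We are given discriminator families $\mathcal H_1,\dots,\mathcal H_J\subset\mathbb R^n$. The imbalance of a vector $y$ against family $j$ is
$$d_j(y)=\sup_{h\in\mathcal H_j}|\langle y,h\rangle|\in[0,\infty].$$
Weights are *outcome-free* if they depend only on covariates and treatments. We consider two estimation problems. In both, the errors $\varepsilon_i$ are centered and uncorrelated given $A$, with variance at most one.

**Constant effect.** Here $Y_i=\tau A_i+f(x_i)+\varepsilon_i$. We estimate $\tau$ by $\langle w,Y\rangle$, with signed weights satisfying $\langle w,A\rangle=1$. The worst conditional mean squared error over $f\in\mathcal H_j$ is $|w|^2+d_j(w)^2$.

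**Expected potential outcome.** Here $A_i\in\{0,1\}$, and $Y_i=f(x_i)+\varepsilon_i$ for treated units. Effects may be heterogeneous. We estimate $n^{-1}\sum_if(x_i)$ by $n^{-1}\sum_iA_iw_iY_i$ with $w\ge0$. The relevant imbalance is
$$\Delta_j(w)=\frac1n\sup_{h\in\mathcal H_j}\Big|\sum_i(A_iw_i-1)h(x_i)\Big|.$$

## 3. Background on adversarial balancing

For a family of binary classifiers, $2\Delta_j(w)$ is the $\mathcal H_j$-divergence between the weighted treated sample and the full sample. It is computed by minimizing a weighted 0-1 loss, once for each way of labeling the two samples. Adversarial balancing alternates between training this discriminator and updating the weights against it.

Suppose $f=\sum_\ell\alpha_\ell h_\ell$ with $h_\ell\in\mathcal H_j$ and $\sum_\ell|\alpha_\ell|\le M$. Then the conditional bias is at most $M\Delta_j(w)$, and the conditional variance is at most $n^{-2}\sum_iA_iw_i^2$. These correspond to the two terms in the bound of Ozery-Flato et al. (2018). Protection against every family requires all the $\Delta_j$ to be small while the second term stays under control.

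## 4. Joint balancing weights

### 4.1 Discrepancy objective

For a constant effect, the best risk for one family and the joint objective are
$$R_j=\min_{\langle w,A\rangle=1}\big\{|w|^2+d_j(w)^2\big\},\qquad R=\min_{\langle w,A\rangle=1}\Big\{|w|^2+\sum_jd_j(w)^2\Big\}.\tag{1}$$
An infeasible problem has value $\infty$. The joint minimizer is outcome-free, and its conditional risk is at most $R$ for every $f\in\bigcup_j\mathcal H_j$. We call $1/R$ and $1/R_j$ the *information*.

Call $\varphi:\mathbb R^n\to[0,\infty]$ a *penalty* if it is convex, even, lower semicontinuous and zero at the origin. Its *price* at $z$ is the Moreau envelope
$$D_\varphi(z)=\min_y\big\{|z-y|^2+\varphi(y)\big\}.\tag{2}$$
If $\varphi$ is zero on a set $K$ and infinite elsewhere, then $D_\varphi(z)=\operatorname{dist}(z,K)^2$. We use two expected prices:
$$\kappa_j=\mathbb E\,D_{d_j^2}(g),\qquad k_j(\delta)=\mathbb E\operatorname{dist}\big(g,\{y:d_j(y)\le n\delta\}\big)^2 .$$
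Both depend only on the covariates and can be estimated by balancing simulated noise.

We call $\kappa_j$ the *degrees of freedom* of the family. For a linear space it is the dimension. For the unit ball of a kernel space with Gram matrix $K$ it is $\operatorname{tr}K(I+K)^{-1}$. The definition applies equally to trees and neural networks.

### 4.2 Weight learning algorithm

For the expected potential outcome, let the families consist of $\{0,1\}$-valued classifiers. Let $N$ be the number of distinct vectors in $\bigcup_j\mathcal H_j$.

> **Algorithm 1. Joint adversarial balancing**
>
> **Input:** covariates, treatments, tolerances $\delta_j\ge0$, and a factor $T\ge1$.
>
> 1. Choose $k\ge1+\sum_jk_j(\delta_j)$ and set $r=\sqrt{k\log(2n)\log(2N)}\,/\,n$.
> 2. Minimize $\sum_iA_iw_i^2$ over $w\ge0$, subject to the constraints collected so far.
> 3. Train each discriminator on the weighted sample. If $\Delta_j(w)>T(\delta_j+r)$, add the constraint $|n^{-1}\sum_i(A_iw_i-1)h(x_i)|\le T(\delta_j+r)$ for the maximizing $h\in\mathcal H_j$.
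> 4. Repeat Steps 2 and 3 until no constraint is added. Return the weights $\hat w$.

There are finitely many possible constraints. With exact training, the algorithm therefore returns the minimum-norm weights that meet all the tolerances, whenever such weights exist.

## 5. Theoretical results

We first prove the inequality for prices, and then use it to bound estimation errors.

### 5.1 Subadditivity of the price

For a random variable $Z$, let $\mathsf M_t[Z]=t^{-1}\log\mathbb Ee^{tZ}$ and $\mathsf M_0[Z]=\mathbb EZ$. Let $\mathcal C$ be the cone of convex functions on $\mathbb R^n$ with Lipschitz gradient. They need not be even, and (2) defines $D_\varphi$ for them as well.

Fix $t<1/2$. For $\varphi\in\mathcal C$ and $s\in[0,1]$, put $a=a(s)=1-2ts>0$ and
$$v_\varphi(s,z)=\mathsf M_t\big[D_\varphi(z+\sqrt s\,g)\big],\qquad u_\varphi(s,y)=\max_z\Big\{v_\varphi(s,z)-\frac{|z-y|^2}{a}\Big\}.\tag{3}$$
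The first operation adds noise to the price. The second undoes a Moreau envelope, which turns the result back into a convex function of $y$. This function evolves by an equation that involves only its Hessian.

**Lemma 1.** *For $s>0$, the function $u=u_\varphi$ is smooth, is convex in $y$, and satisfies*
$$\partial_su=G_a(\nabla^2u),\qquad G_a(B)=\tfrac12\operatorname{tr}\big[B(I+\tfrac a2B)^{-1}\big].$$
*Moreover, $|u(s,y)-\varphi(y)|\le C_\varphi s$ on $[0,1]\times\mathbb R^n$.*

*Proof.* See Appendix A.

**Lemma 2.** *If $\varphi_1,\dots,\varphi_J\in\mathcal C$ and $\varphi=\sum_j\varphi_j$, then $u_\varphi\le\sum_ju_{\varphi_j}$.*

*Proof.* On positive semidefinite matrices, $G_a(B)=a^{-1}[n-\operatorname{tr}(I+\frac a2B)^{-1}]$ is nondecreasing. It is also subadditive. Indeed, if $B=\sum_jB_j$ with $B_j\succeq0$, then $(I+\frac a2B)^{-1}\preceq(I+\frac a2B_j)^{-1}$, so
$$G_a(B)=\tfrac12\sum_j\operatorname{tr}\big[B_j(I+\tfrac a2B)^{-1}\big]\le\sum_jG_a(B_j).$$

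By Lemma 1, $q=u_\varphi-\sum_ju_{\varphi_j}$ is bounded and continuous, and it vanishes at $s=0$. For $\epsilon>0$, the function $q(s,y)-\epsilon|y|^2-2n\epsilon s$ therefore attains its maximum on $[0,1]\times\mathbb R^n$.

Suppose it does so at a point with $s>0$. At that point $\partial_sq\ge2n\epsilon$ and $\nabla^2u_\varphi\preceq\sum_j\nabla^2u_{\varphi_j}+2\epsilon I$. The two properties of $G_a$ give
$$\partial_sq=G_a(\nabla^2u_\varphi)-\sum_jG_a(\nabla^2u_{\varphi_j})\le G_a(2\epsilon I)\le n\epsilon,$$
a contradiction. So the maximum occurs at $s=0$, and $q\le\epsilon|y|^2+2n\epsilon$ everywhere. Let $\epsilon\to0$. ∎

**Theorem 1.** *Let $\varphi_1,\dots,\varphi_J$ be penalties and $\varphi=\sum_j\varphi_j$. For every $t<1/2$,*
$$\mathsf M_t[D_\varphi(g)]\le\sum_j\mathsf M_t[D_{\varphi_j}(g)].\tag{4}$$
*In particular, for nonempty closed convex sets $K_j=-K_j$,*
$$\mathbb E\operatorname{dist}\Big(g,\bigcap_jK_j\Big)^2\le\sum_j\mathbb E\operatorname{dist}(g,K_j)^2.\tag{5}$$

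*Proof.* Suppose first that the penalties lie in $\mathcal C$. At $y=0$ the maximand in (3) is even, and it is strictly concave by Appendix A. Its maximizer is thus $z=0$, so $u_\varphi(1,0)=\mathsf M_t[D_\varphi(g)]$. The same holds for each $\varphi_j$, and Lemma 2 gives (4).

In general, let $\varphi_j^m(y)=\min_{y'}\{\varphi_j(y')+m|y-y'|^2\}$. These are penalties in $\mathcal C$ that increase to $\varphi_j$. Put $\varphi^m=\sum_j\varphi_j^m$. For fixed $z$, the minimizers defining $D_{\varphi^m}(z)$ lie within distance $|z|$ of $z$. If $y$ is one of their limit points, then for every $m_0$,
$$\lim_mD_{\varphi^m}(z)\ge|z-y|^2+\varphi^{m_0}(y).$$
Hence $D_{\varphi^m}\uparrow D_\varphi$, and likewise for each $j$. All these prices lie in $[0,|z|^2]$. Since $t<1/2$, dominated convergence gives (4). Inequality (5) is the case $t=0$ for indicator penalties. ∎

Equality holds when the penalties depend on mutually orthogonal subspaces, in which case the prices are independent. Thus independent families are the most expensive to combine.

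For indicator penalties and $t<0$, inequality (4) reads
$$\mathbb Ee^{t\operatorname{dist}(g,\cap_jK_j)^2}\ge\prod_j\mathbb Ee^{t\operatorname{dist}(g,K_j)^2}.$$
Letting $t\to-\infty$ gives $\mathbb P(g\in\bigcap_jK_j)\ge\prod_j\mathbb P(g\in K_j)$, the Gaussian correlation inequality (Royen, 2014). That inequality concerns the chance that noise is already balanced. Theorem 1 also controls how far the noise must be moved when it is not.

### 5.2 Bounds for estimation error

We begin with the constant effect. The families here are arbitrary and may be unbounded. Let $V=\sum_i\operatorname{Var}A_i$.

**Lemma 3.** *If the treatments are binary, there is a coupling of $A$ and $g$ such that $A-p=\sqrt{\pi/8}\;\mathbb E[g\mid A]$.*

*Proof.* See Appendix B.

**Theorem 2.** *Consider the constant-effect problem and the risks (1).*

*(a) If $A_i\sim N(p_i,1)$, then $\inf_p\mathbb E[1/R_j]=n-\kappa_j$ for each $j$, and*
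$$\inf_p\mathbb E[1/R]\ge n-\sum_j\kappa_j .$$

*(b) If the treatments are binary, then for every $p$,*
$$\mathbb E[1/R]\ge\sum_ip_i(1-p_i)-\frac\pi8\sum_j\kappa_j .$$

*(c) In either case, suppose that the $p_i$ are uniformly bounded, $\liminf V/n>0$ and $\sum_j\kappa_j=o(n)$. Then $R\le(1+o_P(1))/V$.*

*Proof.* Let $\varphi=\sum_jd_j^2$ and $\xi=A-p$. The function $\varphi$ is even and homogeneous of degree two. Optimizing over the scale of $y$ therefore gives
$$\frac1R=\max_y\big\{2\langle y,A\rangle-|y|^2-\varphi(y)\big\}=\max_y\big\{2\langle y,p\rangle+|\xi|^2-|\xi-y|^2-\varphi(y)\big\}.\tag{6}$$

Write $\xi=c\,\mathbb E[g\mid A]$, with $c=1$ in case (a) and $c^2=\pi/8$ in case (b). Let $y^*(g)$ be the minimizer in (2) at $z=g$. It is the proximal map of an even convex function, so it is odd and 1-Lipschitz. Insert $y=c\,\mathbb E[y^*(g)\mid A]$ in (6).

This vector has mean zero, so $\mathbb E\langle y,p\rangle=0$ for every $p$. By Jensen's inequality and Theorem 1,
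$$\mathbb E\big[|\xi-y|^2+\varphi(y)\big]\le c^2\,\mathbb ED_\varphi(g)\le c^2\sum_j\kappa_j.\tag{7}$$
This proves the lower bounds in (a) and (b), including those for a single family. In case (a) with $p=0$, identity (6) gives $1/R_j=|g|^2-D_{d_j^2}(g)$, so the single-family bound is attained.

For (c), the Gaussian Poincaré inequality gives $\operatorname{Var}\langle y,p\rangle\le c^2|p|^2=O(n)$. Also $|\xi|^2=V+O_P(\sqrt n)$. The nonnegative variable in (7) is $o_P(n)$ by Markov's inequality. Hence $1/R\ge V-o_P(n)$. ∎

Part (a) is a union bound for efficiency. If family $j$ alone guarantees a fraction $1-\epsilon_j$ of the information $n$, then one outcome-free weight vector guarantees the fraction $1-\sum_j\epsilon_j$ for all the families. The limit $1/V$ in (c) is the usual efficient variance in the partially linear model with unit error variance (Chamberlain, 1992).

We turn to nonnegative weights. Only treated units can now be reweighted, and the extra tolerance $r$ pays for this restriction. With the parameters of Algorithm 1, define
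$$\lambda_j=\frac{k}{n(\delta_j+r)},\qquad\mathcal G=\operatorname{conv}\bigcup_j(\pm\lambda_j\mathcal H_j),\qquad\rho(u)=\max_{|b|\le1}(bu-b^2).$$
The function $\rho$ is even, convex and 1-Lipschitz. It equals $u^2/4$ for $|u|\le2$ and $|u|-1$ otherwise. Let $\mathcal G_S=\{f\in\mathcal G:\sum_i\rho(f_i)\le S\}$, and let $\sigma$ be a vector of independent fair signs.

**Lemma 4.** *For $S\ge k$, we have $\mathbb E\sup_{f\in\mathcal G_S}\langle\sigma,f\rangle\le C\sqrt{kS}$.*

*Proof.* See Appendix C, which uses (5).

**Theorem 3.** *Let the treatments be binary with $p_i\ge\eta>0$, and let the families consist of $\{0,1\}$-valued classifiers. With probability at least $1-C\eta^{-2}T^{-1/2}$, Algorithm 1 is feasible and returns $\hat w\ge0$ with*
$$\Delta_j(\hat w)\le T(\delta_j+r)\ \text{ for all }j,\qquad\Big(\sum_iA_i\hat w_i^2\Big)^{1/2}\le\Big(\sum_i\frac{A_i}{p_i^2}\Big)^{1/2}+\sqrt{Tk}.$$

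*Proof.* Consider the weights $w_i=1/p_i-b_i$ with $|b_i|\le1$, which are nonnegative. By the minimax theorem,
$$\min_b\Big\{k\max_j\frac{\Delta_j(w)}{\delta_j+r}+\sum_iA_ib_i^2\Big\}=\max_{f\in\mathcal G}\Theta(f),\qquad\Theta(f)=\sum_i\Big[\Big(\frac{A_i}{p_i}-1\Big)f_i-A_i\rho(f_i)\Big].\tag{8}$$
Put $S=Tk$ and
$$Z=\sup_{f\in\mathcal G_S}\Big|\sum_i\Big(\frac{A_i}{p_i}-1\Big)f_i\Big|+\sup_{f\in\mathcal G_S}\Big|\sum_i(A_i-p_i)\rho(f_i)\Big|.$$
Symmetrization, the contraction principle (Ledoux and Talagrand, 1991) and Lemma 4 give $\mathbb EZ\le C\sqrt{kS}/\eta$. By Markov's inequality, $Z<\eta S$ with the stated probability. We work on this event.

On $\mathcal G_S$ we have $\Theta(f)\le Z-\eta\sum_i\rho(f_i)$. So $\Theta\le S$ there, and $\Theta(f)<0$ when $\sum_i\rho(f_i)=S$. If $f\in\mathcal G\setminus\mathcal G_S$, choose $\theta\in(0,1)$ with $\sum_i\rho(\theta f_i)=S$. Concavity and $\Theta(0)=0$ give $\theta\,\Theta(f)\le\Theta(\theta f)<0$.

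Thus the value of (8) is at most $Tk$. Its minimizer meets every tolerance and has $\sum_iA_ib_i^2\le Tk$. The weights $\hat w$ have no larger norm, and the triangle inequality finishes the proof. ∎

**Lemma 5.** *If $\mathcal H_j$ has VC dimension at most $\nu$ and $\epsilon>0$, then $k_j(\epsilon/\sqrt n)\le C(\nu,\epsilon)$, uniformly in $n$ and the covariates.*

*Proof.* See Appendix D.

**Corollary 1.** *In the setting of Theorem 3, fix $\eta$ and $\nu$. Suppose there are $J=o(n/\log^2n)$ families, each of VC dimension at most $\nu$. The parameters of Algorithm 1 can be chosen so that, with probability tending to one,*
$$\max_j\Delta_j(\hat w)=o(n^{-1/2}),\qquad\sum_iA_i\hat w_i^2\le(1+o(1))\sum_i\frac1{p_i}.$$

*Proof.* Take $\delta_j=\epsilon_n/\sqrt n$ and $k=1+J\,C(\nu,\epsilon_n)$. Sauer's lemma gives $\log(2N)=O(\log n)$. Let $\epsilon_n\to0$ and $T\to\infty$ slowly enough that $T\epsilon_n\to0$ and $T^2k\log^2n=o(n)$. Apply Theorem 3 and the law of large numbers. ∎

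The conditional bias is then $o(n^{-1/2})$ for every bounded combination of classifiers from any of the families. The variance bound is, to first order, at most that of the true inverse propensity weights.

### 5.3 Combining arbitrary weighting rules

When the treatment law is known, the candidate methods need not come from discriminators. Let $A=p+g$ with $p$ known. A *weighting rule* is a square-integrable function $W=W(g)\in\mathbb R^n$, taken before normalization by $\langle W,A\rangle$. Call it *unbiased* if $\mathbb EW=0$, so that the imbalance $\langle W,f\rangle$ is centered for every $f$. The unadjusted rule is $W=g$.

**Theorem 4.** *For any unbiased rules $W_1,\dots,W_J$ there is an unbiased rule $W$ such that*
$$\mathbb E|W-g|^2\le\sum_j\mathbb E|W_j-g|^2,\qquad\mathbb E\,\ell(W)\le\min_j\mathbb E\,\ell(W_j)\ \text{ for every convex }\ell:\mathbb R^n\to\mathbb R.$$

*Proof.* Take $t=0$ in (3). We first show that, for $\varphi\in\mathcal C$,
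$$u_\varphi(1,0)=\min_{\mathbb EW=0}\mathbb E\big[|W-g|^2+\varphi(W)\big].\tag{9}$$
For every $z$ and every unbiased $W$, definition (2) gives $\mathbb ED_\varphi(z+g)-|z|^2\le\mathbb E[|W-g|^2+\varphi(W)]$. Now let $z$ be the maximizer in (3), and let $W$ be the minimizer in (2) at $z+g$. We have $\nabla D_\varphi(z+g)=2(z+g-W)$, and the first-order condition for $z$ says that this has mean $2z$. So $\mathbb EW=0$ and equality holds.

Jensen's inequality and comparison with $W=0$ show that the minimizer in (9) belongs to $\mathcal W=\{W:\mathbb EW=0,\ \mathbb E|W-g|^2\le n\}$. This set is convex and weakly compact in $L^2$. On $\mathcal W\times\mathcal C^J$ define
$$L(W,\varphi_1,\dots,\varphi_J)=\mathbb E|W-g|^2+\sum_j\mathbb E\big[\varphi_j(W)-\varphi_j(W_j)\big].$$
By (9) and Lemma 2, $\min_WL\le\sum_j\mathbb E|W_j-g|^2$ for every choice of the $\varphi_j$.

The function $L$ is convex and weakly lower semicontinuous in $W$, and affine in the $\varphi_j$. By the minimax theorem of Fan (1953), a single $W$ satisfies this bound for all choices. Taking every $\varphi_j=0$ gives the first claim. Scaling one $\varphi_j$ to infinity gives the second for $\ell\in\mathcal C$. Every finite convex function is an increasing limit of members of $\mathcal C$, which gives the general case. ∎

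The best rule in the list may change with the outcome and the loss. The single rule $W$ matches its expected imbalance in every case.

## 6. Related work

Minimizing worst-case bias plus variance goes back to Donoho (1994). Kallus (2020), Hirshberg et al. (2019) and Hirshberg and Wager (2021) develop this approach for causal inference. Armstrong et al. (2020) study the constant-effect problem, and Bruns-Smith and Feller (2022) study the duality between weights and outcome models. These analyses are stated in terms of one outcome class. Multiply robust calibration (Han and Wang, 2013; Chan and Yam, 2014) balances a fixed finite list of parametric working models. Our bounds express the cost of many general families through their separate costs.

For quadratic penalties, the case $t=0$ of Theorem 1 is an instance of Rotfel'd's trace inequality. This is also the matrix fact used in Lemma 2. Summing the degrees of freedom of linear smoothers is familiar from additive models (Buja et al., 1989).

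For general sets, the Gaussian correlation inequality and the transport inequality of Talagrand (1996) bound the left side of (5) by $2\sum_j\log(1/\mathbb P(g\in K_j))$. Rothvoss (2017) uses a related passage from measure to distance in discrepancy theory. That bound is never smaller than the right side of (5), and it is infinite as soon as one nonzero covariate must be balanced exactly. To our knowledge, (5) and its extension (4) are new.

We claim no novelty for the two endpoints of (4). The limit $t\to-\infty$ is Royen's theorem. Milman (2025) gave another proof of it, and Nakamura and Tsuji (2025) extended it to centered sets. The limit $t\uparrow1/2$ concerns the Wills functional; see Mourtada (2023). The equation in Lemma 1 is a version of the flow of the effective action (Wetterich, 1993). The martingale formula for relative entropy of Eldan and Mulincer's type (Eldan and Mikulincer, 2020) suggested the family of exponents. The covering step in Appendix C is Maurey's sampling argument, as used by Schapire et al. (1998).

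## 7. Examples

**Selecting one family fails.** Let $f_1\perp f_2$ with $|f_j|^2=n$. Let $\mathcal H_j=\operatorname{span}(f_j)$ and $A=f_1+f_2+g$. The optimal weights for $\mathcal H_1$ are proportional to the projection of $A$ orthogonal to $f_1$, and their bias at $f_2$ tends to $1/2$. The situation is symmetric. Any outcome-free choice between the two weight vectors is therefore inconsistent for at least one of the two outcomes. The joint weights have expected information $n-2$.

**Theorem 2(a) is sharp.** Let the families be linearly independent subspaces, and let $p=0$. Weights with finite worst-case risk on their union must be orthogonal to their sum. The expected information of any outcome-free weights is then at most $n-\sum_j\kappa_j$.

**The constant one in (5) fails for signs.** In the plane, take $K_1=\{y_1=y_2\}$ and $K_2=\{|4y_1+3y_2|\le1\}$. With $\sigma$ in place of $g$, the left side of (5) is $1+36/49$. The right side is only $1+18/25$.

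**Gaussian degrees of freedom overstate binary losses by at most a logarithm.** Let $\ell_j=\mathbb ED_{d_j^2}(\sigma)$, the expected information that family $j$ loses under fair $\pm1$ treatments. The function $D_{d_j^2}^{1/2}$ is a seminorm bounded by $|\cdot|$. Clip the coordinates of $g$ at $\pm b$, and apply the contraction principle to the clipped part. This gives $\sqrt{\kappa_j}\le b\sqrt{\ell_j}+\sqrt n\,e^{-b^2/4}$. The choice $b^2=2\log(n/\ell_j)$ yields $\kappa_j\le4\ell_j\log(en/\ell_j)$.

**The extra tolerance is needed, up to logarithms.** Let $p_i=1/2$, and place a Hadamard matrix of order $m$ on $m$ of the units. Let $\mathcal H_j$ consist of the indicators of the positive and of the negative entries in row $j$. Then $k_j(0)\le2$. For any weights, $A_iw_i-1=-1$ at each of the $U\sim\mathrm{Bin}(m,1/2)$ untreated units among these. Parseval's identity gives $\max_j\Delta_j(w)\ge\sqrt U/(2n)$, which has order $\sqrt k/n$ for $k=2m+1$. Taking $m=n$ shows that Corollary 1 fails for $J=n$.

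## 8. Discussion

When the total degrees of freedom of the candidate families are small compared with $n$, Theorem 2 shows that balancing against all of them is asymptotically efficient for a constant effect. Theorem 3 gives a counterpart for nonnegative weights. The relevant prices can be assessed from the covariates before any outcome is seen.

The constant one is proved for Gaussian noise. Theorem 2 compares information in the worst case over propensities, and for a particular propensity a correctly chosen small family can have lower variance than the joint weights. Theorem 4 is an existence result and requires a known treatment law. We leave open whether (5) holds for random signs up to an absolute constant, and whether the logarithms in Corollary 1 can be removed.

## Appendix

### A. Proof of Lemma 1

Write $D=D_\varphi$ and $v=v_\varphi$. Choose $\beta>0$ such that $\nabla\varphi$ is $(2/\beta)$-Lipschitz. Equivalently, $\varphi^*-\beta|\cdot|^2/4$ is convex, where $*$ denotes convex conjugation. Since $D^*=\varphi^*+|\cdot|^2/4$, the gradient of $D$ is $2/(1+\beta)$-Lipschitz. Thus both $D$ and
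$$\chi(z)=\frac{|z|^2}{1+\beta}-D(z)$$
are convex.

In particular, $D$ lies above an affine function, and below $|z|^2/(1+\beta)$ plus an affine function. As $2ts<1$, the function $v$ is finite and continuous, and it is smooth for $s>0$. The heat equation for $e^{tv}$, or for $v$ when $t=0$, gives
$$\partial_sv=\tfrac12\operatorname{tr}\nabla^2v+\tfrac t2|\nabla v|^2.\tag{10}$$

*Hessian bounds.* For a convex function $F$ and any real $t'$, the map $z\mapsto\mathsf M_{t'}[F(z+cg)]$ is convex whenever it is finite. This follows from Hölder's inequality for $t'>0$ and from linearity for $t'=0$. For $t'<0$ it is Prékopa's theorem that marginals of log-concave functions are log-concave. Hence $v(s,\cdot)$ is convex.

Put $\alpha=(1+\beta)/(a+\beta)$. Completing the square in the Gaussian integral gives
$$v(s,z)=\frac{|z|^2}{a+\beta}-\mathsf M_{-t}\big[\chi(\alpha z+\sqrt{\alpha s}\,g)\big]+c(s),$$
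where $c(s)$ does not depend on $z$. The subtracted term is convex in $z$. Therefore
$$0\preceq\nabla^2v\preceq\frac2{a+\beta}I.\tag{11}$$

*The equation for $u$.* By (11), the maximand in (3) is strongly concave, uniformly in $s\in[0,1]$. Its unique maximizer $z=z(s,y)$ solves $\nabla v(s,z)=2(z-y)/a$. By the implicit function theorem it is smooth for $s>0$. The envelope theorem gives
$$\nabla u(s,y)=\nabla v(s,z),\qquad z=y+\tfrac a2\nabla u(s,y).$$

Let $B=\nabla^2u(s,y)$ and $M=\nabla^2v(s,z)$. Differentiating in $y$ gives $B=M(I+\frac a2B)$. By (11), $B=(I-\frac a2M)^{-1}M\succeq0$, and $M=B(I+\frac a2B)^{-1}$. Using $a'=-2t$, the envelope theorem and (10), we obtain
$$\partial_su=\partial_sv-\frac{2t|z-y|^2}{a^2}=\partial_sv-\frac t2|\nabla v|^2=\tfrac12\operatorname{tr}M=G_a(B).$$

*Initial value.* By (2), $D(z)-|z-y|^2\le\varphi(y)$, with equality at $z=y+\nabla\varphi(y)/2$. So $u(0,y)=\varphi(y)$. As $s\to0$, the uniformly strongly concave maximands converge pointwise, hence locally uniformly, and their maxima converge. Finally, (11) gives $0\le\partial_su\le n/\beta$. ∎

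### B. Proof of Lemma 3

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $g'$ and $g''$ be independent standard Gaussian vectors. For $0<p_i<1$, realize $A_i=\mathbf 1\{g_i'>z_i\}$ with $1-\Phi(z_i)=p_i$. Then
$$\mathbb E[g_i'\mid A]=m_i(A_i-p_i),\qquad m_i=\frac{\phi(z_i)}{p_i(1-p_i)}=h(z_i)+h(-z_i),$$
where $h=\phi/(1-\Phi)$. The function $h$ is convex (Sampford, 1953), so $m_i\ge2h(0)=\sqrt{8/\pi}$.

Set $\theta_i=\sqrt{8/\pi}/m_i\le1$, and set $\theta_i=0$ if $p_i\in\{0,1\}$. The vector with coordinates $g_i=\theta_ig_i'+\sqrt{1-\theta_i^2}\,g_i''$ has the required property. ∎

### C. Proof of Lemma 4

*Local bound.* Let $y$ be the projection of $g$ onto $\bigcap_j\{d_j\le n\delta_j\}$. By (5), $\mathbb E|g-y|^2\le k$. Every $f\in\mathcal G$ satisfies $\langle y,f\rangle\le\max_j\lambda_jn\delta_j\le k$. Comparing signs with Gaussians gives, for every $b>0$,
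$$\mathbb E\sup_{f\in\mathcal G,\,|f|\le b}\langle\sigma,f\rangle\le\sqrt{\pi/2}\,\big(k+b\sqrt k\big).\tag{12}$$

*Covering.* Put $\lambda=k/(nr)$. Every $f\in\mathcal G$ is a convex combination of the at most $2N$ vectors $\pm\lambda h$. Sample $\lceil2\lambda^2\log(4n)/b^2\rceil$ of these vectors independently from the mixing distribution. By Hoeffding's inequality and a union bound, their average is within $b$ of $f$ in every coordinate with positive probability.

For $b\le\lambda$, the logarithm of the sup-norm covering number of $\mathcal G$ at scale $b$ is therefore at most
$$C\lambda^2\log(2n)\log(2N)/b^2=Ck/b^2.$$
So for each integer $\ell\ge0$, the set $\mathcal G_S$ contains a sup-norm $2^\ell$-net of size at most $\exp(Ck4^{-\ell})$. We take this net to be $\{0\}$ when $2^\ell\ge\lambda$. Let $\pi_\ell f$ be a nearest net point to $f$.

*Chaining.* The set $\mathcal G_S$ is convex and symmetric, and $u^2\le4\max(1,|u|)\rho(u)$ for all real $u$. Half of the link $\pi_\ell f-\pi_{\ell+1}f$ lies in $\mathcal G_S$ and has sup-norm at most $2^{\ell+1}$. The link therefore has squared Euclidean norm at most $C2^\ell S$. By the maximal inequality for finitely many subgaussian variables, the links contribute at most
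$$\sum_{\ell\ge0}C\sqrt{2^\ell S\cdot k4^{-\ell}}\le C\sqrt{kS}.$$
Half of the remainder $f-\pi_0f$ lies in $\mathcal G_S$ and has sup-norm at most $1/2$, so its Euclidean norm is at most $2\sqrt S$. By (12) and $S\ge k$, the remainder also contributes at most $C\sqrt{kS}$. ∎

### D. Proof of Lemma 5

By Haussler (1995), $\mathcal H_j$ has a Euclidean $2^{-\ell}\sqrt n$-net of size at most $C_\nu4^{\ell\nu}$. Let $\Pi_\ell$ be the projection onto the span of this net, and put $Z_\ell=d_j(g-\Pi_\ell g)/\sqrt n$.

In the definition of $Z_\ell$, each $h$ may be replaced by its difference from a nearest net point. Hence $Z_\ell$ is $2^{-\ell}$-Lipschitz in $g$. Jensen's inequality and Dudley's entropy bound give $\mathbb EZ_\ell\le C_\nu2^{-\ell}\sqrt{\ell+1}$. Choose $\ell_0=\ell_0(\nu,\epsilon)$ so that this is at most $\epsilon/2$ for all $\ell\ge\ell_0$. For such $\ell$, Gaussian concentration gives $\mathbb P(Z_\ell>\epsilon)\le\exp(-\epsilon^24^\ell/8)$.

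Let $L$ be the first $\ell\ge\ell_0$ with $Z_\ell\le\epsilon$. It is finite because the nets eventually contain all of $\mathcal H_j$. The vector $g-\Pi_Lg$ meets the tolerance. By the Cauchy–Schwarz inequality,
$$k_j(\epsilon/\sqrt n)\le\mathbb E|\Pi_Lg|^2\le C_\nu4^{\ell_0\nu}+\sum_{\ell>\ell_0}\sqrt3\,C_\nu4^{\ell\nu}e^{-\epsilon^24^{\ell-1}/16}.$$
The right side is finite and depends only on $\nu$ and $\epsilon$. ∎

## References

Armstrong, T., Kolesár, M., and Kwon, S. Bias-aware inference in regularized regression models. arXiv:2012.14823, 2020.

Bruns-Smith, D. and Feller, A. Outcome assumptions and duality theory for balancing weights. *AISTATS*, 2022.

Buja, A., Hastie, T., and Tibshirani, R. Linear smoothers and additive models. *Annals of Statistics*, 1989.

Chamberlain, G. Efficiency bounds for semiparametric regression. *Econometrica*, 1992.

Chan, K. C. G. and Yam, S. C. P. Oracle, multiple robust and multipurpose calibration in a missing response problem. *Statistical Science*, 2014.

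Donoho, D. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.

Eldan, R. and Mikulincer, D. Stability of the Shannon–Stam inequality via the Föllmer process. *Probability Theory and Related Fields*, 2020.

Fan, K. Minimax theorems. *Proceedings of the National Academy of Sciences*, 1953.

Han, P. and Wang, L. Estimation with missing data: beyond double robustness. *Biometrika*, 2013.

Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

Hirshberg, D., Maleki, A., and Zubizarreta, J. Minimax linear estimation of the retargeted mean. arXiv:1901.10296, 2019.

Hirshberg, D. and Wager, S. Augmented minimax linear estimation. *Annals of Statistics*, 2021.

Kallus, N. Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research*, 2020.

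Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Milman, E. Gaussian correlation via inverse Brascamp–Lieb. arXiv preprint, 2025.

Mourtada, J. Universal coding, intrinsic volumes, and metric complexity. arXiv preprint, 2023.

Nakamura, S. and Tsuji, H. The Gaussian correlation inequality for centered convex sets. arXiv preprint, 2025.

Ozery-Flato, M., Thodoroff, P., Ninio, M., Rosen-Zvi, M., and El-Hay, T. Adversarial balancing for causal inference. arXiv:1810.07406, 2018.

Rothvoss, T. Constructive discrepancy minimization for convex sets. *SIAM Journal on Computing*, 2017.

Royen, T. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 2014.

Sampford, M. Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics*, 1953.

Schapire, R., Freund, Y., Bartlett, P., and Lee, W. S. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.

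Talagrand, M. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.

Wetterich, C. Exact evolution equation for the effective potential. *Physics Letters B*, 1993.
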